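\documentclass[hidelinks,reqno,11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathtools,hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
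\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bze}{\boldsymbol{\zeta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}

\title{Stable Online Phase Retrieval Requires\\ Quadratic Memory or Secret Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan and Vershynin showed that noiseless phase retrieval in $\R^d$ needs no spectral initialization: online stochastic gradient descent, which stores one vector, succeeds from any starting point after $O(d\log d)$ measurements. We prove that no guarantee of this kind survives worst-case additive noise. For every $\epsilon>0$, a deterministic one-pass algorithm with at most $c(\epsilon)d^2$ bits of memory can be reduced to random guessing by noise of root mean square size $\epsilon$, \emph{however many measurements it reads}. Only the magnitudes are perturbed, and the sampling vectors remain independent and uniform. The order $d^2$ is optimal, and nearly linear memory suffices given either a warm start or randomness that is hidden from the noise. The noise is obtained from an entropy minimization problem with two marginal constraints, whose value we control along the Ornstein--Uhlenbeck semigroup.
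\end{abstract}

\section{Introduction}

In noisy phase retrieval, one wants to estimate a signal $\bx^*\in\R^d$, up to sign, from known sampling vectors $\ba^{(k)}$ and the numbers
\begin{equation}\label{eq:model}
b^{(k)}=\abs{\ip{\ba^{(k)},\bx^*}}+e_k,\qquad k=1,\ldots,N.
\end{equation}
A method is called \emph{stable} if, with high probability over the sampling vectors, it is accurate for every noise vector $\be$ such that $\norm{\be}/\sqrt N$ is small. With $N=O(d)$ Gaussian measurements, guarantees of this type are known for PhaseLift \cite{CL}, for amplitude least squares \cite{HX}, and for gradient descent after a spectral initialization \cite{ZZLC}. These methods keep the data or a $d\times d$ matrix in memory.

Tan and Vershynin \cite{TV} showed that much less is needed when $\be=0$. They studied online stochastic gradient descent (SGD) on the amplitude loss,
\begin{equation}\label{eq:sgd}
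\bx^{(k+1)}=\bx^{(k)}+\frac1d\Big(\mathrm{sign}(\ip{\ba^{(k)},\bx^{(k)}})\,b^{(k)}-\ip{\ba^{(k)},\bx^{(k)}}\Big)\ba^{(k)},
\end{equation}
and proved that it reaches a small neighborhood of $\pm\bx^*$ in $O(d\log d)$ steps from any initialization of bounded norm. The algorithm makes one pass and stores one vector. Since the initialization is arbitrary, it also uses no randomness of its own: the fluctuations of the data carry it away from the saddle points.

In \cite[Section 8.1]{TV} it is suggested that additive noise can be handled through batch updates or smaller steps. This is natural for independent noise. We ask whether the result can be improved to a stability guarantee, which the spectral approach enjoys, by these or any other changes to the algorithm.

\subsection{Main Results}

We show that it cannot. We keep the two assumptions of \cite{TV} on the sampling vectors and relax only the third.

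\begin{assumption}\label{ass}
The signal $\bx^*$ is a unit vector, and the following hold.
\begin{enumerate}
\item[(A)] The sampling vectors are independent of each other and of $\bx^*$.
\item[(B)] Each $\ba^{(k)}$ is uniform on $\sqrt d\,\mathbb S^{d-1}$.
\item[(C$_\epsilon$)] The noise in \eqref{eq:model} satisfies $\norm{\be}\le\epsilon\sqrt N$. It may depend on $\bx^*$ and on the sampling vectors.
\end{enumerate}
\end{assumption}

\begin{definition}[Online algorithm]
A \emph{deterministic online algorithm with $M$ bits of memory} has a set $\cW$ of at most $2^M$ states and a fixed initial state $w_0$. It updates $w_k=F_k(w_{k-1},\ba^{(k)},b^{(k)})$, where the $F_k$ are arbitrary Borel maps, and outputs a unit vector $\hat\bx=\hat\bx(w_N)$.
\end{definition}

The iteration \eqref{eq:sgd}, run from a fixed point with $O(\log d)$ bits per coordinate, has $M=O(d\log d)$. The definition also covers batching, momentum, truncation, restarts and arbitrary step size schedules. Computation time is not restricted.

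\begin{theorem}[Main result]\label{thm:main}
There is a universal constant $C$ for which the following holds. Let $0<\epsilon\le1/2$, let $N\ge d$ be arbitrary, and suppose that
\begin{equation}\label{eq:memory}
d\le M\le c(\epsilon)\,d^2,\qquad c(\epsilon)\coloneqq\exp\big(-C\epsilon^{-2}\log(1/\epsilon)\big).
\end{equation}
Then for every deterministic online algorithm with $M$ bits of memory there is a unit vector $\bx^*$ such that, with probability at least $0.9$ over the sampling vectors, some noise vector with $\norm{\be}\le\epsilon\sqrt N$ forces
\[
\abs{\ip{\hat\bx,\bx^*}}\le 8/\sqrt d .
\]
\end{theorem}

A correlation of order $1/\sqrt d$ is what one gets by ignoring the data. The theorem places no upper limit on $N$, so extra measurements cannot compensate for missing memory. If $M\le d^{2-\delta}$ for a fixed $\delta>0$, it applies with a vanishing noise level $\epsilon=O(\sqrt{\log\log d/\log d})$. It also holds for randomized algorithms whose random choices are known to the noise.

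The next theorem shows that the obstruction disappears if any one of three resources is supplied.

\begin{theorem}[Sharpness]\label{thm:upper}
There is a universal $\epsilon_0>0$ such that, for large $d$, there are online algorithms of the following three kinds. Under Assumption \ref{ass} with $\epsilon=\epsilon_0$, each achieves $\min_\pm\norm{\hat\bx\pm\bx^*}\le0.1$ with probability at least $0.9$.
\begin{enumerate}
\item[(a)] (Quadratic memory) Deterministic, with $M=O(d^2)$ and $N=O(d)$.
\item[(b)] (Warm start) Deterministic, with $M=O(d\log d)$ and $N=O(d)$, given a unit vector whose inner product with $\bx^*$ is at least $0.1$ in absolute value.
\item[(c)] (Secret randomness) Randomized, with $M=O(d\log^2d)$ and $N=O(d\log d\log\log d)$, provided its random choices are independent of the noisy data.
\end{enumerate}
\end{theorem}

Thus, at any fixed noise level $\epsilon\le\epsilon_0$, deterministic stable online phase retrieval takes exactly $\Theta(d^2)$ bits. By (b), this memory is needed only to find an initialization, which is the step that \cite{TV} eliminates in the noiseless case. The cost comes from the loss of the signs. In linear regression, the running average $N^{-1}\sum_kb^{(k)}\ba^{(k)}$ is already stable.

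To prove Theorem \ref{thm:main}, we choose the noise so that the memory state stays independent of the signal. One could arrange this by reweighting the law of the data, but that would distort the sampling vectors. The main work is to achieve independence while leaving their law exactly intact.

\subsection{Related Work}

\subsubsection{Phase retrieval}

Ben Arous, Gheissari and Jagannath \cite{BGJ} proved that online SGD needs order $d\log d$ samples for problems such as phase retrieval. Their bound concerns that particular algorithm. Besides the stability results cited above, there are batch algorithms that tolerate adversarial corruption; see \cite{DB} for a recent one. We know of no earlier memory lower bound for stable phase retrieval beyond the $\Omega(d)$ bits needed to hold the answer.

\subsubsection{Learning with bounded memory}

Raz \cite{Raz} showed that learning parities takes quadratic memory or exponentially many samples. For Gaussian data, trade-offs between memory and samples are known for linear regression \cite{SSV,OAI} and for tensor PCA and related problems \cite{DH}; see also \cite{MST}. These results concern independent samples, for which private randomness does not help. For noiseless phase retrieval at constant accuracy, the $O(d\log d)$ bound of \cite{TV} leaves them room for only a logarithmic factor. In our setting no sample size suffices.

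\subsubsection{Adversarial streams}

Adversaries who see the state of a streaming algorithm were formalized by Ajtai et al.\ \cite{ABJ}, and \cite{WZ} is a survey. In that literature, and in the work of Price and Xun on streaming PCA \cite{PX}, the adversary chooses the stream itself. Ours can only make a small change to one of the $d+1$ numbers in each random measurement. When the contamination does not depend on the sample, Diakonikolas, Kane, Pensia and Pittas \cite{DKPP} solve several robust estimation problems in nearly linear memory. Buzaglo, Garber, Hazan and Shamir \cite{BGHS} show that a randomized Oja iteration has low regret against oblivious sequences, and remark that Oja's iteration fails against an adversary who sees the iterate. Theorem \ref{thm:upper}(c) is a direct application of their regret bound, and parts (a) and (b) are standard spectral arguments.

Some of our tools have precedents. Concentration of measure was used for data poisoning in \cite{MDM}. The minimization problem in Section \ref{sec:flow} is a Schr\"odinger problem \cite{Leo}. Theorem \ref{thm:transport} is related to the subspace sampling theorem of Klartag and Regev \cite{KR} and to entropy subadditivity on the rotation group \cite{BCLM}.

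\subsection{Notation}

Vectors and matrices are bold. We write $\norm{\cdot}$ for the Euclidean or Frobenius norm and $\norm{\cdot}_\op$ for the operator norm. Scalar functions act on vectors and matrices entrywise. The standard Gaussian measure on $\R^d$ is $\gamma$. Relative entropy and total variation distance are denoted by $\KL$ and $\TV$. The letters $C,c$ stand for positive universal constants whose values may vary. We often use the entropy inequality
\begin{equation}\label{eq:DV}
\E_QF\le\KL(Q\|P)+\log\E_Pe^F .
\end{equation}
For linear $F$, it shows that the mean of any law $\nu$ is within distance $\tau\sqrt{2\KL(\nu\|\cN(\bmu,\tau^2\bI))}$ of $\bmu$. Standard facts about subgaussian vectors and matrices can be found in \cite{Ver}.

\section{Outline of proof}\label{sec:outline}

\subsection{Hiding the signal from the memory}

It is easy to see, heuristically, how to defeat \eqref{eq:sgd}. Near the saddle points, the correlation $s=\ip{\bx^{(k)},\bx^*}$ has a drift of order $s/d$ per step. Noise of size $\epsilon$ with well-chosen signs produces an opposite drift of order $\epsilon/d$, which holds $s$ near zero. A general algorithm has no such summary statistic, and it might even learn the signal from the attack. We therefore prove a stronger statement.

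\begin{theorem}[Independence of memory and signal]\label{thm:sim}
Assume \eqref{eq:memory}, let $N\ge d$ and $\beta>0$, and fix a deterministic online algorithm with $M$ bits of memory. Let $\bx^*$ be uniform on $\mathbb S^{d-1}$, and let the sampling vectors satisfy (A) and (B). There is a random noise vector with $\E\norm{\be}^2\le\epsilon^2N$, and a law $\nu$ on $\cW$, such that
\[
\TV\big(\law(\bx^*,w_N),\ \law(\bx^*)\otimes\nu\big)\le\beta .
\]
\end{theorem}

\subsection{Form of the noise}

Write $\bx^*=\bth/\norm{\bth}$ with $\bth\sim\gamma$. We cut the stream into blocks of $n\le d$ measurements. Let $\bA\in\R^{n\times d}$ have the sampling vectors of one block as its rows, and let
\[
\bV=\bV(\bA)\coloneqq(\bA\bA^T)^{-1/2}\bA,
\]
which has orthonormal rows. For parameters $R\ge1$ and $t>0$, set
\[
h(u)\coloneqq\min(\abs u,R),\qquad \rho\coloneqq e^{-t},\qquad\sigma\coloneqq\sqrt{1-\rho^2}.
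\]
The magnitudes reported in the block will be
\begin{equation}\label{eq:labels}
\bb=h\big(\bV(\rho\bth+\sigma\bze)\big),
\end{equation}
where $\bze\in\R^d$ is drawn from a law that depends on $\bth$, $\bA$ and the current state. These are close to the true magnitudes if $\sigma$, $1/R$ and $n/d$ are small and the law of $\bze$ has relative entropy at most $n$ with respect to $\gamma$.

\subsection{Two marginal constraints}

Let $w$ be the state at the end of the block. We need a joint law under which $\bth$ is independent of $\bA$ and also independent of $w$. Knowing that $w$ carries little information is not enough for this. For example, let $X$ and $A$ be independent standard normal variables, and let $w=X+LA$ with $L$ large. Then $w$ says almost nothing about $X$, yet a variable that is independent of $A$ and independent of $w$ must be uncorrelated with $X$.

In this example the hidden dependence appears as soon as we compare \emph{two} messages that share the same $A$. We will show that two messages are always enough, provided that we lower the noise level continuously. At $t=\infty$, both constraints hold with $\bze\sim\gamma$. As $t$ decreases, the entropy needed to maintain them grows at a rate governed by how well $\bth$ and two messages $w_1,w_2$ predict the difference $\bze_1-\bze_2$ of their perturbations. Because the signs are missing, this prediction is poor, and Gr\"onwall's inequality bounds the entropy.

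\subsection{Outline for rest of paper}

Section \ref{sec:pair} bounds what two messages can reveal, and Section \ref{sec:flow} constructs the law of $\bze$ for one block. Section \ref{sec:proof} joins the blocks and proves Theorems \ref{thm:sim} and \ref{thm:main}. Section \ref{sec:upper} proves Theorem \ref{thm:upper}. Two concentration estimates are left to the appendix.

\section{Information in a pair of messages: A transportation argument}\label{sec:pair}

In this section $d\ge3$ and $M\ge d$. Under the reference law $P$, the matrix $\bA$ and the vectors $\bth,\bze_1,\bze_2\sim\gamma$ are independent. Let $\bTh\in\R^{d\times2}$ have columns $\bth_i=\rho\bth+\sigma\bze_i$. Under $P$ its rows are independent $\cN(0,\bSi)$ vectors, where $\bSi$ has unit diagonal and off-diagonal entry $\rho^2$. We fix
\begin{itemize}
\item a law $Q$ of $(\bA,\bth,\bze_1,\bze_2)$ with $\KL(Q\|P)\le D$, and
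\item a Borel function $\omega$ of $(\bA,h(\bV\bTh))$ that takes at most $2^{2M}$ values.
\end{itemize}
The first lemma is the only place where we use the loss of the signs.

\begin{lemma}[The posterior is centered and subgaussian]\label{lem:subg}
For all $\bB\in\R^{d\times2}$,
\[
\E_P\big[e^{\ip{\bB,\bTh}}\,\big|\,\bA,h(\bV\bTh)\big]\le e^{CR^2\norm{\bB}^2}.
\]
\end{lemma}

\begin{lemma}[Large singular values]\label{lem:spike}
Let $\bX\in\R^{d\times2d}$ satisfy $\E e^{\ip{\bB,\bX}}\le e^{\Lambda^2\norm{\bB}^2/2}$ for all $\bB$. Let $\delta(\bX)$ be its Frobenius distance to the set of matrices of operator norm at most $12\Lambda\sqrt d$. Then $\E\exp(\delta(\bX)^2/16\Lambda^2)\le2$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app}. We also need the transportation inequality on $SO(d)$: any law $\nu$ on $SO(d)$ can be coupled with Haar measure so that
\begin{equation}\label{eq:T2}
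\E\norm{\bU-\bU^\circ}^2\le\frac Cd\,\KL(\nu\|\mathrm{Haar}).
\end{equation}
This follows from the logarithmic Sobolev inequality on $SO(d)$ \cite[Chapter 5]{Mec} and the Otto--Villani theorem \cite{OV}. The coupling can be chosen measurably in $\nu$ \cite[Corollary 5.22]{Vil}.

\begin{theorem}[A short message barely moves the prior]\label{thm:transport}
Under $Q$, the pair $(\bTh,\omega)$ can be coupled with a matrix $\bTh^\circ$ that is independent of $\omega$, has the law of $\bTh$ under $P$, and satisfies
\[
\E\norm{\bTh-\bTh^\circ}^2\le CR^2(D+M/d).
\]
\end{theorem}

\begin{proof}
The idea is to share the cost of the message among $d$ samples from the posterior.

\emph{Step 1: Replicas.} Under both $P$ and $Q$, adjoin an independent Haar matrix $\bU\in SO(d)$, and put
\[
\bXi\coloneqq\bU^T\bTh,\qquad Z\coloneqq\big(\bA\bU,\ h(\bV\bTh)\big).
\]
Since $\bV(\bA\bU)\bXi=\bV\bTh$, the variable $Z$ is a function of $(\bA\bU,\bXi)$. Under $P$, this pair is distributed as $(\bA,\bTh)$ and is independent of $\bU$. Note also that $\omega$ is a function of $(Z,\bU)$.

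Define a law $\tilde Q$ by drawing $(Z,\bU)$ from $Q$, and then drawing $\bXi_1,\ldots,\bXi_d$ independently from the conditional $Q$-law of $\bXi$ given $(Z,\bU)$. Define $\tilde P$ from $P$ in the same way. The chain rule gives
\[
\KL(\tilde Q\|\tilde P)\le dD.
\]
Let $\bX\coloneqq[\bXi_1\cdots\bXi_d]\in\R^{d\times2d}$. Under $\tilde P$, it is independent of $\bU$. By Lemma \ref{lem:subg}, applied conditionally on $Z$, it satisfies the hypothesis of Lemma \ref{lem:spike} with $\Lambda=CR$. From now on we work under $\tilde Q$. By \eqref{eq:DV},
\begin{equation}\label{eq:spikeQ}
\E\,\delta(\bX)^2\le CR^2(dD+1).
\end{equation}

\emph{Step 2: Replacing the rotation.} The chain rule gives $\E\,\KL(\law(\bU|\bX)\|\mathrm{Haar})\le dD$. Conditioning also on $\omega$ adds the mutual information $I(\bU;\omega|\bX)$, which is at most $2M\log2$. Apply \eqref{eq:T2} conditionally on $(\bX,\omega)$. We obtain a Haar matrix $\bU^\circ$, independent of $(\bX,\omega)$, with
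\[
\E\norm{\bU-\bU^\circ}^2\le C(D+M/d).
\]
By the definition of $\delta(\bX)$,
\[
\norm{(\bU-\bU^\circ)\bX}\le12\Lambda\sqrt d\,\norm{\bU-\bU^\circ}+2\delta(\bX).
\]
Together with \eqref{eq:spikeQ}, this gives $\E\norm{(\bU-\bU^\circ)\bX}^2\le CR^2(dD+M)$. So for some fixed index $i$,
\begin{equation}\label{eq:onereplica}
\E\norm{\bU\bXi_i-\bU^\circ\bXi_i}^2\le CR^2(D+M/d).
\end{equation}
The pair $(\bU\bXi_i,\omega)$ has the law of $(\bTh,\omega)$ under $Q$.

\emph{Step 3: Replacing the radial part.} Take the polar decomposition $\bXi_i\bSi^{-1/2}=\bO\bS$, where $\bO$ has two orthonormal columns and $\bS$ is $2\times2$ and positive definite. Let $\bS'$ be the corresponding factor of a fresh $d\times2$ standard Gaussian matrix, and set
\[
\bTh^\circ\coloneqq\bU^\circ\bO\bS'\bSi^{1/2}.
\]
The frame $\bU^\circ\bO$ is uniform and independent of $(\bX,\omega,\bS')$. Hence $\bU^\circ\bO\bS'$ is a standard Gaussian matrix independent of $\omega$, and $\bTh^\circ$ has the required law.

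By concentration of the singular values of a Gaussian matrix, $\norm{\bS'-\sqrt d\,\bI}$ has subgaussian norm at most $C$. The law of $\bS$ has relative entropy at most $D$ with respect to that of $\bS'$. So \eqref{eq:DV} yields
\[
\E\norm{\bU^\circ\bXi_i-\bTh^\circ}^2\le2\,\E\norm{\bS-\bS'}^2\le C(D+1).
\]
Combining this with \eqref{eq:onereplica} and $M\ge d$ finishes the proof.
\end{proof}

In the next section the signal will be conditioned on as well. The following lemma allows this at the price of a factor $\sigma^{-2}$.

\begin{lemma}[Predicting the difference of the perturbations]\label{lem:predict}
Let $\bet\coloneqq(\bze_1-\bze_2)/\sqrt2$. Then
\[
\E_Q\norm[\big]{\E_Q[\bet\,|\,\bth,\omega]}^2\le\frac{CR^2}{\sigma^2}\,(D+M/d).
\]
\end{lemma}

\begin{proof}
Draw the matrix $\bTh^\circ$ of Theorem \ref{thm:transport} from its conditional law given $(\bTh,\omega)$, using fresh randomness. Put $\Delta\coloneqq\E\norm{\bTh-\bTh^\circ}^2$. We have $\bet=(\bth_1-\bth_2)/(\sqrt2\sigma)$. Define $\bet^\circ$ from $\bTh^\circ$ by the same formula, so that $\E\norm{\bet-\bet^\circ}^2\le\Delta/\sigma^2$.

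Under $P$, the law of $\bth$ given $(\bA,\bTh)$ is $\cN(\bmu,\tau^2\bI)$, where
\[
\bmu=\frac{\rho(\bth_1+\bth_2)}{1+\rho^2},\qquad\tau^2=\frac{\sigma^2}{1+\rho^2}\ge\frac{\sigma^2}2 .
\]
Define $\bmu^\circ$ from $\bTh^\circ$ likewise, so that $\E\norm{\bmu-\bmu^\circ}^2\le\Delta/2$. Let $\nu$ be the $Q$-law of $\bth$ given $(\bA,\bTh)$, which is also its law given $(\bA,\bTh,\bTh^\circ)$. Denote its mean by $\bar\nu$. Then
\begin{align*}
\KL\big(\nu\|\cN(\bmu^\circ,\tau^2\bI)\big)
&=\KL\big(\nu\|\cN(\bmu,\tau^2\bI)\big)+\frac{\ip{\bar\nu-\bmu,\bmu-\bmu^\circ}}{\tau^2}+\frac{\norm{\bmu-\bmu^\circ}^2}{2\tau^2}\\
&\le2\,\KL\big(\nu\|\cN(\bmu,\tau^2\bI)\big)+\frac{\norm{\bmu-\bmu^\circ}^2}{\tau^2}.
\end{align*}
The right side has expectation at most $2D+\Delta/\sigma^2$. By convexity of relative entropy, this bound on the expectation persists when $\nu$ is replaced by the law of $\bth$ given $(\bTh^\circ,\omega)$. Since $(\bTh^\circ,\omega)$ has law $\law_P(\bTh)\otimes\law_Q(\omega)$, we obtain
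\[
\KL\big(\law(\bth,\bTh^\circ,\omega)\,\big\|\,\law_P(\bth,\bTh)\otimes\law_Q(\omega)\big)\le2D+\Delta/\sigma^2.
\]
Under the second law in this display, $\bet^\circ$ is standard Gaussian and independent of $(\bth,\omega)$. The chain rule and the remark after \eqref{eq:DV} now give
\[
\E\norm{\E[\bet^\circ|\bth,\omega]}^2\le4D+2\Delta/\sigma^2.
\]
Hence $\E\norm{\E[\bet|\bth,\omega]}^2\le8D+6\Delta/\sigma^2$, and Theorem \ref{thm:transport} bounds $\Delta$.
\end{proof}

\section{Erasing one block: Interpolation via the Ornstein--Uhlenbeck semigroup}\label{sec:flow}

Fix a Borel map $W\colon\R^{n\times d}\times\R^n\to\cW$, which describes what the algorithm does with one block. Write $W_\bA(\bx)\coloneqq W(\bA,h(\bV\bx))$. Let $\pi$ be the law of $W_\bA(\bze)$ when $\bze\sim\gamma$ is independent of $\bA$.

\begin{theorem}[Erasure in one block]\label{thm:block}
Let $d\ge3$, $M\ge d$ and $t,\beta>0$, and let $\bth\sim\gamma$ be independent of $\bA$. There is a conditional law $Q(\cdot\,|\,\bth,\bA)$ for $\bze$ such that
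\begin{equation}\label{eq:blockKL}
\E\,\KL\big(Q(\cdot\,|\,\bth,\bA)\,\big\|\,\gamma\big)\le\frac Md\exp\big(CR^2/\sigma^2\big),
\end{equation}
and such that $w=W_\bA(\rho\bth+\sigma\bze)$ satisfies $\TV(\law(\bth,w),\gamma\otimes\pi)\le\beta$.
\end{theorem}

We construct $Q$ from a regularized dual problem. Identify functions and measures on $\cW$ with vectors in $\R^{\cW}$. For $\alpha>0$ and $\varphi\in\R^\cW$, define
\begin{align*}
u(t,\bth,\bA,\varphi)&\coloneqq\int\exp\varphi\big(W_\bA(\rho\bth+\sigma\bze)\big)\,d\gamma(\bze),\\
\Psi(t,\bth,\varphi)&\coloneqq\ip{\pi,\varphi}-\E_\bA\log u(t,\bth,\bA,\varphi)-\frac\alpha2\norm\varphi^2 .
\end{align*}
The function $\Psi$ is strongly concave in $\varphi$. Let $\varphi^*(t,\bth)$ be its maximizer, and put
\[
\Phi(t,\bth)\coloneqq\Psi(t,\bth,\varphi^*),\qquad K(t)\coloneqq\int\Phi(t,\bth)\,d\gamma(\bth).
\]
Let $Q(\cdot\,|\,\bth,\bA)$ have density $e^{\varphi^*(w)}/u(t,\bth,\bA,\varphi^*)$ with respect to $\gamma$. We normalize separately for each $(\bth,\bA)$, so the law of this pair is unchanged.

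The first order condition for $\varphi^*$ is
\begin{equation}\label{eq:foc}
\pi-\law_Q(w\,|\,\bth)=\alpha\varphi^*.
\end{equation}
In particular $\norm{\varphi^*}\le2/\alpha$. It also follows that
\begin{equation}\label{eq:duality}
0\le\E_\bA\KL\big(Q(\cdot\,|\,\bth,\bA)\|\gamma\big)=\ip{\pi-\alpha\varphi^*,\varphi^*}-\E_\bA\log u=\Phi-\frac\alpha2\norm{\varphi^*}^2 .
\end{equation}
Our task is therefore to bound $K(t)$ uniformly in $\alpha$.

\begin{lemma}[Differential inequality for the entropy]\label{lem:ode}
The function $K$ is continuously differentiable on $(0,\infty)$, tends to $0$ as $t\to\infty$, and satisfies
\[
-K'(t)\le\frac{CR^2\rho^2}{\sigma^4}\Big(K(t)+\frac Md\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Regularity.} Let $\partial_i$ and $\nabla$ denote derivatives in $\bth$. Put $\cL\coloneqq\sum_i\partial_i^2-\ip{\bth,\nabla}$ and $\kappa\coloneqq\rho/\sigma$. We have $u=\sum_ve^{\varphi(v)}p_v$, where $p_v$ is the Ornstein--Uhlenbeck semigroup applied to the indicator of $\{W_\bA=v\}$. Hence $u\ge e^{-\norm\varphi}$ and $\partial_tu=\cL u$. The $\bth$-derivatives of $p_v$ of each order are bounded uniformly in $(\bth,\bA)$, locally uniformly in $t>0$.

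It follows that $\Psi$ is smooth, and so is $\varphi^*$ by the implicit function theorem. Since $\norm{\varphi^*}\le2/\alpha$ and $-\partial_\varphi^2\Psi\succeq\alpha\bI$, the function $\Phi$ and its first two $\bth$-derivatives are bounded, and $\partial_t\Phi=O(1+\norm\bth)$, locally uniformly in $t$. These bounds depend on $\alpha$. We use them only to justify
\[
K'=\int\partial_t\Phi\,d\gamma\qquad\text{and}\qquad\int\cL\Phi\,d\gamma=0.
\]

As $t\to\infty$ with $\bth$ fixed, $p_v\to\gamma\{W_\bA=v\}$ uniformly in $\bA$. So $\Psi$ converges uniformly on the ball $\norm\varphi\le2/\alpha$. Its limit is nonpositive, by Jensen's inequality and the definition of $\pi$. Since $0\le\Phi\le4/\alpha$, dominated convergence gives $K(t)\to0$.

\emph{Step 2: The derivative.} Fix $(t,\bth)$, and evaluate all partial derivatives at $\varphi=\varphi^*$. Differentiating the Gaussian kernel gives $\nabla\log u=\kappa\,\E_Q[\bze|\bth,\bA]$. Also $\partial_t\log u=\cL\log u+\norm{\nabla\log u}^2$. Thus
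\[
\partial_t\Psi=\cL\Psi-\kappa^2\,\E_\bA\norm{\E_Q[\bze|\bth,\bA]}^2 .
\]
Let $\mathbf 1_w\in\R^\cW$ be the indicator vector of $w$. Then
\begin{align*}
\bH&\coloneqq-\partial_\varphi^2\Psi=\alpha\bI+\E_\bA\Cov_Q(\mathbf 1_w\,|\,\bth,\bA),\\
\bq_i&\coloneqq\partial_i\partial_\varphi\Psi=-\kappa\,\E_\bA\Cov_Q(\mathbf 1_w,\zeta_i\,|\,\bth,\bA).
\end{align*}
Differentiating the identity $\partial_\varphi\Psi(t,\bth,\varphi^*)=0$ gives $\partial_i\varphi^*=\bH^{-1}\bq_i$. Therefore
\[
\partial_t\Phi=\partial_t\Psi,\qquad\nabla\Phi=\nabla\Psi,\qquad\partial_i^2\Phi=\partial_i^2\Psi+\bq_i^T\bH^{-1}\bq_i.
\]
Integrating against $\gamma$, we arrive at
\begin{equation}\label{eq:derivative}
-K'(t)=\kappa^2\,\E\norm{\E_Q[\bze|\bth,\bA]}^2+\E\sum_{i=1}^d\bq_i^T\bH^{-1}\bq_i .
\end{equation}
By \eqref{eq:duality} and the remark after \eqref{eq:DV}, the first term is at most $2\kappa^2K(t)$.

\emph{Step 3: Two messages.} Given $(\bth,\bA)$, draw $\bze_1,\bze_2$ independently from $Q(\cdot\,|\,\bth,\bA)$. Let $w_1,w_2$ be the resulting messages, and put $\omega\coloneqq(w_1,w_2)$ and $\bet\coloneqq(\bze_1-\bze_2)/\sqrt2$. For $f\in\R^\cW$, expressing covariances through independent copies gives
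\begin{align*}
f^T\bH f&\ge\tfrac12\,\E\big[(f(w_1)-f(w_2))^2\,\big|\,\bth\big],\\
\ip{\bq_i,f}&=-\tfrac\kappa{\sqrt2}\,\E\big[(f(w_1)-f(w_2))\,\eta_i\,\big|\,\bth\big].
\end{align*}
The factor $f(w_1)-f(w_2)$ is a function of $\omega$, so we may replace $\eta_i$ by $\E[\eta_i|\bth,\omega]$. By Cauchy--Schwarz,
\[
\ip{\bq_i,f}^2\le\kappa^2\,(f^T\bH f)\;\E\big[\E[\eta_i|\bth,\omega]^2\,\big|\,\bth\big].
\]
Take $f=\bH^{-1}\bq_i$, sum over $i$, and average over $\bth$. This shows that the second term of \eqref{eq:derivative} is at most $\kappa^2\,\E\norm{\E[\bet|\bth,\omega]}^2$.

By \eqref{eq:duality}, the law of $(\bA,\bth,\bze_1,\bze_2)$ has relative entropy at most $2K(t)$ with respect to $P$. Moreover, $\omega$ is a function of $(\bA,h(\bV\bTh))$ with at most $2^{2M}$ values. Lemma \ref{lem:predict} therefore bounds the second term by $C\kappa^2R^2\sigma^{-2}(K(t)+M/d)$, which proves the lemma.
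\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:block}]
We have
\[
\int_t^\infty\frac{e^{-2r}}{(1-e^{-2r})^2}\,dr\le\frac1{2\sigma^2}.
\]
Integrating the bound of Lemma \ref{lem:ode} for the derivative of $\log(K+M/d)$ from $t$ to $\infty$, we get
\[
K(t)\le\frac Md\exp(CR^2/\sigma^2)\qquad\text{for every }\alpha>0.
\]
With \eqref{eq:duality}, this gives \eqref{eq:blockKL}. By \eqref{eq:foc} and \eqref{eq:duality},
\[
\TV\big(\law(\bth,w),\gamma\otimes\pi\big)\le\tfrac12\,2^{M/2}\,\E\,\alpha\norm{\varphi^*}\le2^{M/2}\sqrt{\alpha K(t)}.
\]
This is at most $\beta$ when $\alpha$ is small enough.
\end{proof}

\section{Joining the blocks and proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{lemma}[Size of the noise]\label{lem:noise}
Let $\bth\sim\gamma$ be independent of $\bA$, and let $\bx^*=\bth/\norm\bth$. If $\E\,\KL(\law(\bze|\bth,\bA)\|\gamma)\le n$, then the vector $\bb$ in \eqref{eq:labels} satisfies
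\[
\E\norm[\big]{\bb-\abs{\bA\bx^*}}^2\le Cn\big(\sigma^2+e^{-R^2/2}+n/d\big).
\]
\end{lemma}

\begin{proof}
Since $h$ is $1$-Lipschitz and $1-\rho\le\sigma$,
\[
\norm[\big]{\bb-\abs{\bA\bx^*}}\le\sigma\norm{\bV\bth}+\sigma\norm{\bV\bze}+\norm[\big]{(\abs{\bV\bth}-R)_+}+\norm{\bV\bth-\bA\bx^*}.
\]
The vector $\bV\bth$ is standard Gaussian in $\R^n$, so the first and third terms have second moments at most $\sigma^2n$ and $ne^{-R^2/2}$. Applying \eqref{eq:DV} to $\norm{\bV\bze}^2/4$ gives $\E\norm{\bV\bze}^2\le4n+2n\log2$.

For the last term, let $\bGa\coloneqq\bA\bA^T$, so that $\bV\bth-\bA\bx^*=(\norm\bth\bI-\bGa^{1/2})\bV\bx^*$. The vector $\bx^*$ is independent of $(\norm\bth,\bA)$ and has covariance $\bI/d$. Using $\abs{\sqrt x-\sqrt d}\le\abs{x-d}/\sqrt d$, we find
\begin{align*}
\E\norm{\bV\bth-\bA\bx^*}^2&=\frac1d\,\E\norm[\big]{\norm\bth\bI-\bGa^{1/2}}^2\\
&\le\frac2{d^2}\Big(n\,\E(\norm\bth^2-d)^2+\E\norm{\bGa-d\bI}^2\Big)=\frac{2n(n+1)}d.\qedhere
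\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sim}]
Choose the parameters so that
\[
\sigma=c_0\epsilon,\qquad R^2=4\log(1/\sigma),\qquad n=\lfloor\sigma^2d\rfloor,
\]
where the universal constant $c_0$ is small enough for the bound in Lemma \ref{lem:noise} to be at most $\epsilon^2n/4$. Condition \eqref{eq:memory} implies $d\ge1/c(\epsilon)$. If its constant $C$ is large, then $d\ge3$, $n\ge1$, and the right side of \eqref{eq:blockKL} is at most $n$.

Append fewer than $n$ measurements that the algorithm ignores, so that there are $J$ complete blocks, with $Jn\le2N$. For a block $j$ and a state $v$, let $W^{j,v}(\bA,\bb)$ be the state reached after reading $(\bA,\bb)$ as block $j$, starting from $v$. Apply Theorem \ref{thm:block} to each of these finitely many maps, with a tolerance $\beta'$ to be chosen. This produces kernels $Q^{j,v}$ and laws $\pi^{j,v}$.

We generate the noise block by block. If the state before block $j$ is $v$, draw $\bze$ from $Q^{j,v}(\cdot\,|\,\bth,\bA)$, where $\bA$ is the matrix of that block, and report \eqref{eq:labels}. Let $\nu_0$ be the point mass at $w_0$, and let $\nu_j\coloneqq\sum_v\nu_{j-1}(v)\pi^{j,v}$. The matrix of each block is independent of $\bth$ and of the past. Since Markov kernels contract total variation, induction gives
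\begin{equation}\label{eq:induction}
\TV\big(\law(\bth,w_{jn}),\gamma\otimes\nu_j\big)\le j\beta'.
\end{equation}

Let $m_j(\bth,v)$ be the expected squared norm of the noise in block $j$, given $\bth$ and the incoming state $v$. By Lemma \ref{lem:noise}, $\int m_j(\bth,v)\,d\gamma(\bth)\le\epsilon^2n/4$ for every $v$. The reported magnitudes lie in $[0,R]$, so we also have $m_j\le n(R^2+1)$ everywhere. By \eqref{eq:induction},
\[
\E\,m_j(\bth,w_{(j-1)n})\le\epsilon^2n/4+J\beta'n(R^2+1).
\]
Take $\beta'$ so small that this is at most $\epsilon^2n/2$ and $J\beta'\le\beta$. Summing over $j$ gives $\E\norm\be^2\le\epsilon^2N$, and \eqref{eq:induction} gives the remaining claim with $\nu=\nu_J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Theorem \ref{thm:sim} with $\epsilon/5$ in place of $\epsilon$, which only changes the constant in \eqref{eq:memory}, and with $\beta=1/d$. Under the product law, $\ip{\hat\bx,\bx^*}^2$ has mean $1/d$. So its actual mean is at most $2/d$. By Markov's inequality,
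\[
\P\{\norm\be>\epsilon\sqrt N\}+\P\{\abs{\ip{\hat\bx,\bx^*}}>8/\sqrt d\}\le\frac1{25}+\frac1{32}<0.1.
\]
The same bound holds conditionally on some value of $\bx^*$, and this conditioning does not affect the law of the sampling vectors.
\end{proof}

For a randomized algorithm whose random choices are known to the noise, apply Theorem \ref{thm:sim} conditionally on those choices. Observe also that our noise keeps the magnitudes nonnegative, looks fewer than $n$ measurements ahead, and has mean square at most $\epsilon^2$ in expectation within every block.

\section{Upper bounds and proof of Theorem \ref{thm:upper}}\label{sec:upper}

Let $T(b)\coloneqq\min(\max(b,0),1)$. For a batch of $m$ measurements, put
\[
\bY\coloneqq\frac1m\sum_{k=1}^mT(b^{(k)})\,\ba^{(k)}(\ba^{(k)})^T .
\]

\begin{lemma}[Stability of the spectral matrix]\label{lem:spectral}
For large $d$, there are $\lambda_0\in[0,1]$ and $\lambda\in[c,1]$ with the following property. If $0<\delta<1/2$ and $m\ge Cd/\delta^2$, then with probability at least $1-Ce^{-d}$, for all noise vectors $\be\in\R^m$, we have $0\preceq\bY\preceq2\bI$ and
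\[
\norm{\bY-\lambda_0\bI-\lambda\bx^*(\bx^*)^T}_\op\le\delta+C\big(\norm\be^2/m\big)^{1/4}.
\]
\end{lemma}

\begin{proof}
Suppose first that $\be=0$. By symmetry, $\E\bY$ has the stated form with $\lambda=\frac d{d-1}\Cov(T(\abs{a_1}),a_1^2)$, where $a_1$ is one coordinate of a sampling vector. This tends to a positive Gaussian limit. Subgaussian covariance estimation gives $\norm{\bY-\E\bY}_\op\le\delta/2$ and $\sum_k\ba^{(k)}(\ba^{(k)})^T\preceq2m\bI$.

Noise changes each weight $T(b^{(k)})$ by at most $1$, and the absolute changes sum to at most $\sqrt m\norm\be$. So the change in $\bY$ has operator norm at most
\[
\frac1m\max_{\abs S=\ell}\norm[\Big]{\sum_{k\in S}\ba^{(k)}(\ba^{(k)})^T}_\op,\qquad\ell\coloneqq\min(\lceil\sqrt m\norm\be\rceil,m).
\]
By the norm bound for subgaussian matrices and a union bound over $S$, this is at most $C(d+\ell\log(em/\ell))/m\le C(d/m+\sqrt{\ell/m})$ for all $\ell$ simultaneously.
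\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We use batches of size $m=\lceil Cd/\delta^2\rceil$, where $\delta$ and $\epsilon_0$ are small universal constants.

(a) Take one batch. Store each $T(b^{(k)})$ and each entry of each $\ba^{(k)}$, rounded to the nearest multiple of $\delta$. A rounded sampling vector takes at most $(C/\delta)^d$ values, so this uses $O(d^2)$ bits. Conditionally on the absolute values of the entries, their rounding errors are independent, symmetric and bounded by $\delta$. The matrix of errors thus has operator norm at most $C\delta\sqrt m$ with high probability, and we can compute $\bY$ to within $C\delta$. Output a top eigenvector, and apply Lemma \ref{lem:spectral} and the Davis--Kahan theorem.

(b) Take $J$ batches, with matrices $\bY_1,\ldots,\bY_J$. Starting from the given vector, replace $\bz$ by the normalization of $(\bI+\bY_j)\bz$ after batch $j$. If every $\bY_j$ were equal to $\lambda_0\bI+\lambda\bx^*(\bx^*)^T$, a constant number $J$ of steps would give error at most $0.05$. Each step is $C$-Lipschitz in $\bz$ and in $\bY_j$, so Lemma \ref{lem:spectral} gives the claim once $\delta$ and $\epsilon_0$ are small in terms of $J$. The product $\bY_j\bz$ can be accumulated in one pass with $O(\log d)$ bits per coordinate.

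(c) We use \cite[Theorem 1]{BGHS}, which states the following for $d,J\ge2$. Let $\bz_1$ be uniform on the sphere, and let $\xi$ be independent and uniform on $(0,1)$. Set
\[
\mu\coloneqq\xi^{-1}\min\Big\{1,\sqrt{\tfrac{2+\log d}{J(1+\log J)}}\Big\},
\]
and let $\bz_{j+1}$ be the normalization of $(\bI+\mu\bB_j)\bz_j$. Then for any fixed matrices $0\preceq\bB_j\preceq\bI$,
\[
\lambda_{\max}\Big(\sum_{j=1}^J\bB_j\Big)-\E\sum_{j=1}^J\bz_j^T\bB_j\bz_j\le C\sqrt{J\log d\log J}.
\]
Apply this conditionally on the noisy data, with $\bB_j=\bY_j/2$. On the event that Lemma \ref{lem:spectral} holds for all batches, concavity of $x^{1/4}$ gives
\[
\frac\lambda{2J}\sum_{j=1}^J\E\big(1-\ip{\bz_j,\bx^*}^2\big)\le C\sqrt{\frac{\log d\log J}J}+\delta+C\sqrt{\epsilon_0}.
\]
Let $J$ be a large constant multiple of $\log d\log\log d$, and output $\bz_j$ for a uniformly random $j$. Markov's inequality gives the required accuracy. Finally, $\mu\le100$ with probability at least $0.99$. On this event each step is $C$-Lipschitz, so $O(J+\log d)$ bits per coordinate suffice.
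\end{proof}

\section{Conclusion and discussion}

Without noise, \cite{TV} shows that an arbitrary initialization is as good as a random one and that linear memory is enough. We have shown that, under arbitrarily small worst-case noise, an online algorithm needs quadratic memory, a warm start, or randomness that the noise cannot see. This does not conflict with the remark in \cite{TV} on additive noise if that remark is read as a statement about independent noise.

\subsection{Other measurement models}

The lower bound uses only that $\bA$ has full rank, that its law is invariant under rotations of $\R^d$, and that $\E\norm{\bA\bA^T-d\bI}^2\le Cn^2d$. It therefore holds for Gaussian sampling vectors too. It also holds for every single index model with an even $1$-Lipschitz link function $f$, since the labels $f(b^{(k)})$ are within $\abs{e_k}$ of $f(\ip{\ba^{(k)},\bx^*})$.

\subsection{What remains open}

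Our bound is sharp in $d$, but we do not expect it to be sharp in $\epsilon$. The exponential in $c(\epsilon)$ comes from the factor $R^2/\sigma^2$ in Lemma \ref{lem:predict}. We conjecture that the true memory requirement is $\epsilon^2d^2+d$, up to logarithms. We have also not treated noise that is bounded entry by entry, noise that must be computed efficiently, or algorithms that make several passes.

\appendix

\section{Concentration inequalities}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:subg}]
Condition on $\bA$. The rows of $\bV\bTh$ are independent $\cN(0,\bSi)$ vectors. They are independent of $(\bI-\bV^T\bV)\bTh$, which is centered Gaussian with covariance at most twice the identity. Conditioning on $h(\bV\bTh)$ preserves this independence and leaves the Gaussian part unchanged. Since $h$ is even, the conditional law of each row $(u_1,u_2)$ is symmetric about the origin, and hence centered. So it suffices to show that $u_1$ and $u_2$ have conditional subgaussian norm at most $CR$. There are three cases.

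If $h(u_1)<R$ and $h(u_2)<R$, then both variables are bounded by $R$.

If $h(u_1)<R=h(u_2)$, condition further on $u_1$. Then $u_2$ is a Gaussian variable with mean in $(-R,R)$ and variance at most $1$, conditioned on $\abs{u_2}\ge R$. A standard normal $g$ satisfies $\P\{g>z+x\}\le e^{-x^2/2}\,\P\{g>z\}$ for $z,x\ge0$. Thus the event $\abs{u_2}>R+x$ has conditional probability at most $e^{-x^2/2}$. The same argument applies with the indices exchanged.

If $h(u_1)=h(u_2)=R$, we are conditioning on the event $\{\abs{u_1},\abs{u_2}\ge R\}$. The correlation is nonnegative, so by Slepian's inequality this event has probability at least $\P\{g\ge R\}^2\ge e^{-CR^2}$. Hence the event $\abs{u_i}>x$ has conditional probability at most $2e^{CR^2-x^2/2}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:spike}]
Let $s_1\ge\cdots\ge s_d$ be the singular values of $\bX$, and let
\[
S_r\coloneqq\Big(\sum_{i\le r}s_i^2\Big)^{1/2}=\sup\big\{\ip{\bB,\bX}\colon\norm\bB=1,\ \mathrm{rank}\,\bB\le r\big\}.
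\]
By \cite[Lemma 3.1]{CP}, the set of such $\bB$ contains a $1/4$-net of size at most $36^{(3d+1)r}\le e^{15rd}$. The difference of two such matrices has rank at most $2r$. Hence $S_r$ exceeds the maximum over the net by at most $\sqrt2S_r/4$, and so it is at most twice that maximum.

For each $\bB$ in the net, $\P\{\ip{\bB,\bX}>\Lambda\sqrt{2z}\}\le e^{-z}$. Take $z=16rd+x$, and use a union bound over the net and over $r$. With probability at least $1-e^{-x}$,
\[
S_r^2\le8\Lambda^2(16rd+x)\qquad\text{for all }r.
\]
On this event, let $r$ be the number of singular values above $12\Lambda\sqrt d$. Then
\[
\delta(\bX)^2\le\sum_{i\le r}\big(s_i-12\Lambda\sqrt d\big)^2\le S_r^2-144\Lambda^2rd\le8\Lambda^2x.
\]
Thus $\delta(\bX)^2/8\Lambda^2$ is stochastically dominated by a standard exponential variable, which gives the claim.
\end{proof}

\end{document}
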